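# Optimal Rates of Convergence for Bayesian Distributionally Robust Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Su and Xu [6] introduced the Bayesian distributionally robust Nash equilibrium (BDRNE), in which each player averages, over a posterior distribution, the worst expected payoff in a Kullback–Leibler (KL) ball. They studied its convergence as data accumulate. We determine the optimal rate of this convergence, jointly in the sample size $N$ and the radius $\epsilon$. For bounded Lipschitz payoffs and a regular family with bounded score, the rate is $N^{-1/2}+\epsilon^{1/2}N^{-1/4}$ under a first-order error bound, and $N^{-1/2}+\epsilon^{1/2}N^{-1/4}(\ln N)^{-1/2}$ under quadratic growth. For unbounded scores, as in the normal and gamma families, a tail integral of the score replaces $\epsilon$. In every atomless one-parameter exponential family, no estimator improves either rate uniformly over games. For a fixed game the rate is $N^{-1/2}$ if each player's lowest equilibrium payoff has probability below $e^{-\epsilon}$. A quadratic game with three scenarios shows that the rate can fall to $N^{-1/4}$ at equality.

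## 1 Introduction

Let $n$ players choose decisions $x_j\in\mathcal X_j$, and write $x=(x_j,x_{-j})\in\mathcal X:=\prod_j\mathcal X_j$. Player $j$ receives $u_j(x,\xi)$, where $\xi\in\Xi$ is random. If the law of $\xi$ is known, maximization of expected payoffs leads to a stochastic Nash equilibrium. If it is unknown, each player may guard against the worst law in an ambiguity set, which leads to the distributionally robust equilibria of [7, 12].

Shapiro, Zhou and Lin [11] combine robustness with Bayesian learning. In their approach player $j$ has a parametric family $\{Q_\theta:\theta\in\Theta_j\}$ with densities $f_\theta$, which may depend on $j$, and a radius $\epsilon_j\ge0$. The player maximizes the posterior mean of
$$v_j(x,\theta):=\inf\big\{\mathbb E_Q[u_j(x,\xi)]:\ d_{KL}(Q\|Q_\theta)\le\epsilon_j\big\}.$$
For a profile $\mu=(\mu_1,\dots,\mu_n)$ of probability measures on the sets $\Theta_j$, the total gain from unilateral deviations is the Nikaidô–Isoda function
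$$\Gamma_\mu(y,x):=\sum_{j=1}^n\int\big[v_j(y_j,x_{-j},\theta)-v_j(x,\theta)\big]\,\mu_j(d\theta).$$

**Definition 1.1 (BDRNE [6]).** Let $\mathcal E(\mu)$ be the set of $x\in\mathcal X$ with $\Gamma_\mu(y,x)\le0$ for all $y\in\mathcal X$. A BDRNE is a point $\hat x^N\in\mathcal E(\mu^N)$, where $\mu^N_j$ is the posterior of player $j$ after $N_j$ observations.

Let $d_K$ be the Kantorovich distance and put $D(\pi,\mu):=\sum_jd_K(\pi_j,\mu_j)$. The convergence theorem of Liu, Su and Xu [6, Theorem 2.6] has two parts. The first says that if $D(\mu^N,\mu)\to0$, then the cluster points of $\hat x^N$ lie in $\mathcal E(\mu)$. The second bounds the error by a multiple of $D(\mu^N,\mu)^{1/\nu}$, provided that
$$-\Gamma_{\mu^N}(y,\hat x^N)\ge\gamma\|y-\hat x^N\|^\nu\quad\text{for all }y\in\mathcal X,\qquad\text{with }0<\nu<1.$$
Under the hypotheses of that theorem the left side is Lipschitz in $y$ and vanishes at $\hat x^N$. The condition therefore fails on every convex set with more than one point, and the rate remains to be found. With quadratic growth in its place, the payoff estimate of [6] would give the order $\sqrt D$, with a constant involving $1/\epsilon_j$. The authors also ask for an analysis in which the radius depends on the sample size.

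The closest later work we know is by Tao and Xu [13]. They obtain non-asymptotic rates for risk-averse Bayesian games under conditions on the gradients of the risk measures. Gotoh, Lim and Kim [4] study worst-case sensitivities in the Bayesian robust model. For empirical nominal distributions, limit theorems under regularity conditions appear in [1, 2], and Wang et al. [15] bound the error of KL-robust values with constants that stay bounded as the radius vanishes. To our knowledge, the optimal rate for KL-robust decisions has not been determined, even for one player.

This paper contributes the following.

- **Stability.** For bounded scores we prove error bounds of order $D+\sqrt{\epsilon D}$ and $D+\sqrt{\epsilon D/\ln(e+1/D)}$ under two standard growth conditions. They hold for arbitrary beliefs, with constants uniform over bounded radii. Neither differentiability nor uniqueness of the equilibrium is needed.
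- **Optimality.** The resulting finite-sample rates are matched, including the logarithm, by lower bounds for all estimators. This identifies the radius sequences that preserve the rate $N^{-1/2}$.
- **A critical radius.** For a fixed game the error is $O(D)$ when the radii lie below an explicit threshold. This can fail at the threshold itself.

Three ideas come from earlier work. Shapiro [10] controls solutions through the Lipschitz modulus of the difference of two objectives. Hu and Hong [5] identify when the multiplier of the KL constraint vanishes. Wang et al. [15] differentiate the dual problem along a path of nominal laws. Our main step is a sharp estimate of the mixed variation of the worst-case value in the payoff and the nominal law.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 lists what remains open.

## 2 Convergence of BDRNE

### 2.1 Assumptions and growth conditions

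**Assumption 2.1.** There are positive constants $M,\kappa,K,\bar\epsilon$ such that the following hold for each $j$.

(a) The sets $\mathcal X_j$ and $\Theta_j$ are nonempty compact subsets of Euclidean spaces, $\mathcal X_j$ is convex, and $\epsilon_j\le\bar\epsilon$.

(b) The payoff $u_j$ is measurable in $\xi$, concave in $x_j$ and $\kappa$-Lipschitz in $x$, and $|u_j|\le M$.

(c) The densities are positive on $\Xi$, and a measurable function $\varrho_j>0$ satisfies
$$|\ln f_{\theta'}(\xi)-\ln f_\theta(\xi)|\le\varrho_j(\xi)\|\theta'-\theta\|,\qquad\mathbb E_{Q_\theta}\big[e^{\varrho_j/K}\big]\le2\qquad(\theta,\theta'\in\Theta_j).$$

In [6] the bounds in (b) may depend on $\xi$, so we are more restrictive in that respect. On the other hand, the estimate in [6] requires payoffs that are Lipschitz in $\xi$ and a constant $\varrho_j$, which excludes the normal and gamma families. The function $v_j$ is concave in $x_j$ and Lipschitz in $x$. It is continuous in $\theta$ by Proposition 2.2 (i) below, applied with $Z=0$. Hence $\mathcal E(\mu)$ is nonempty and compact [9].

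The radius enters our bounds through
$$\Lambda_j:=\inf_{b\ge0}\Big\{\epsilon_jb+\sup_{\theta\in\Theta_j}\mathbb E_{Q_\theta}(\varrho_j-b)_+\Big\},\qquad\Lambda:=\max_j\Lambda_j.\tag{2.1}$$
For $0<\epsilon_j\le1$, the ratio $\Lambda_j/\epsilon_j$ is a uniform version of the conditional value-at-risk [8] of $\varrho_j$. If $\varrho_j$ is constant, then $\Lambda_j\le\varrho_j\epsilon_j$. In general $\Lambda_j=0$ exactly when $\epsilon_j=0$. The bound $(\varrho_j-b)_+\le Ke^{(\varrho_j-b)/K}$ with $b=K\ln(1+1/\epsilon_j)$ gives
$$\Lambda_j\le K\epsilon_j\big(2+\ln(1+1/\epsilon_j)\big)\le C(K,\bar\epsilon)\,\epsilon_j^{2/3}.\tag{2.2}$$

Define the slope
$$\operatorname{sl}_\mu(x):=\sup_{y\in\mathcal X\setminus\{x\}}\frac{(\Gamma_\mu(y,x))_+}{\|y-x\|},$$
with $\sup\emptyset=0$. It vanishes exactly on $\mathcal E(\mu)$. By concavity, the supremum is unchanged if $y$ is restricted to any neighborhood of $x$.

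**Definition 2.1 (Growth conditions).** Let $\gamma>0$ and $d(x):=\operatorname{dist}(x,\mathcal E(\mu))$. The game has *slope growth* at $\mu$ if $\operatorname{sl}_\mu(x)\ge\gamma d(x)$ for all $x\in\mathcal X$. It has *quadratic growth* at $\mu$ if every $x\in\mathcal X$ admits $y\in\mathcal X$ with
$$\|y-x\|\le d(x)\qquad\text{and}\qquad\Gamma_\mu(y,x)\ge\gamma d(x)^2.$$

Quadratic growth implies slope growth. For one player it follows from the usual second-order growth condition.

For several players, suppose that $x\mapsto-\nabla_y\Gamma_\mu(y,x)|_{y=x}$ exists and is $\gamma$-strongly monotone, and let $x^*$ be the equilibrium. The derivative of $\Gamma_\mu(\cdot,x)$ at $x$ in the direction $x^*-x$ is at least $\gamma\|x-x^*\|^2$, so slope growth holds. If the map is also $L$-Lipschitz, then $y=x+(\gamma/L)(x^*-x)$ gives quadratic growth with constant $\gamma^2/(2L)$.

### 2.2 Mixed variation of the worst-case value

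We fix a player and drop the index $j$, also from $\Lambda_j$. For bounded measurable $Z$, let
$$W_P(Z):=\inf\{\mathbb E_QZ:\ d_{KL}(Q\|P)\le\epsilon\},\qquad W_\theta:=W_{Q_\theta}.$$
We use the standard duality for this problem [5]. For all $\lambda>0$,
$$W_P(Z)\ge-\lambda\epsilon-\lambda\ln\mathbb E_Pe^{-Z/\lambda}.\tag{2.3}$$
If $\epsilon>0$ and $P(Z=\operatorname{ess\,inf}Z)<e^{-\epsilon}$, there is exactly one $\lambda>0$ for which the law $Q\propto e^{-Z/\lambda}P$ has $d_{KL}(Q\|P)=\epsilon$. This $\lambda$ gives equality in (2.3), and $Q$ is the unique worst-case law.

We need a quantitative form of the last condition. For $\alpha>0$, call $(P,Z)$ *$\alpha$-spread* if, for some $m$,
$$P(Z\le m)\ge\alpha\qquad\text{and}\qquad P(Z\le m+\alpha)\le e^{-\epsilon}-\alpha.$$
If $P(Z=\operatorname{ess\,inf}Z)<e^{-\epsilon}$, this holds for some $\alpha$, with $m$ slightly above the essential infimum. The property is stable: if $\|P'-P\|_1\le\alpha/2$ and $\sup|Z'-Z|\le\alpha/4$, then $(P',Z')$ is $\alpha/2$-spread at the level $m+\alpha/4$.

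**Proposition 2.2 (Mixed variation).** *Let Assumption 2.1 hold and $|Z|,|Z'|\le M$. Put $r:=\sup|Z'-Z|$, $\Delta:=\|\theta'-\theta\|$ and*
$$R:=\big[W_{\theta'}(Z')-W_{\theta'}(Z)\big]-\big[W_\theta(Z')-W_\theta(Z)\big].$$
*Then, with $C$ depending only on $M,K,\bar\epsilon$:*

*(i) $|R|\le Cr\big(\Delta+\sqrt{\Lambda\Delta}\big)$.*

*(ii) $|R|\le C\Delta\big(r+rT\sqrt\Lambda+\Lambda/\ln T\big)$ for every $T\ge e$.*

*(iii) If $(Q_\theta,Z)$ is $\alpha$-spread and $r\le\alpha/8$, then $|R|\le C_\alpha r\Delta$, where $C_\alpha$ also depends on $\alpha$.*

The proof writes $R$ as the integral of a mixed derivative. This derivative can be large, but only when the worst-case law is close to the nominal law conditioned on an event. In that region we control the first derivatives instead.

**Proof.** We begin with four steps common to all parts.

*Step 1: reductions.* Clearly $|R|\le2r$, so we may assume $0<\Delta\le1/(2K)$. Let $h:=\ln(f_{\theta'}/f_\theta)$. Since $|f_{\theta'}-f_\theta|\le(f_{\theta'}+f_\theta)|h|$, we have $\|Q_{\theta'}-Q_\theta\|_1\le2K\Delta$. This settles the case $\epsilon=0$, so let $\epsilon>0$.

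Adjoin to $\xi$ an independent variable $U$, uniform on $[0,1]$. This does not change $W$ on functions of $\xi$, because taking marginals does not increase the divergence. Add $\eta U$ to both $Z$ and $Z'$, where $0<\eta\le M$. This changes $R$ by at most $4\eta$. Our constants will not depend on $\eta$, so we may let $\eta\downarrow0$ at the end.

With $H:=Z'-Z$, each $Z_a:=Z+aH$, $a\in[0,1]$, now has an atomless law and oscillation at most $3M$.

*Step 2: a path of nominal laws.* Let $P_t$ have density $p_t:=f_\theta e^{th}/\mathbb E_{Q_\theta}e^{th}$. For $t\in[0,1]$, Jensen's inequality bounds the denominator below by $1/2$. Hence
$$p_t\le2\big((1-t)f_\theta+tf_{\theta'}\big),\qquad\mathbb E_{P_t}e^{\varrho/K}\le4.$$
The score $s:=\partial_t\ln p_t=h-\mathbb E_{P_t}h$ has mean zero under $P_t$, and $|s|\le\Delta(\varrho+\mathbb E_{P_t}\varrho)$. In particular $\|P_t-P_{t'}\|_1\le C\Delta$.

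For every event $B$ and every $b\ge0$,
$$\mathbb E_{P_t}[\varrho1_B]\le bP_t(B)+2\sup_{\vartheta\in\Theta}\mathbb E_{Q_\vartheta}(\varrho-b)_+.$$
Applying this to $B$ and to the whole space, and minimizing over $b$, we get
$$\mathbb E_{P_t}\big[|s|1_B\big]\le C\Delta\Lambda\qquad\text{whenever }P_t(B)\le7\epsilon.\tag{2.4}$$

*Step 3: derivatives.* Put $F(t,a):=W_{P_t}(Z_a)$. Let $\lambda>0$ and $Q$ be the multiplier and the worst-case law at $(t,a)$, and set
$$Y:=(Z_a-\mathbb E_QZ_a)/\lambda,\qquad V:=\mathbb E_QY^2>0.$$
Since $d_{KL}(Q\|P_t)=\epsilon$, the likelihood ratio is $L:=dQ/dP_t=e^{\epsilon-Y}$.

The divergence of the tilted law from $P_t$ is smooth in $(t,a,\lambda)$ for $|t|<2$, because $|h|\le\varrho/(2K)$. Its partial derivatives in $\lambda$ and $a$ are $-V/\lambda$ and $\mathbb E_Q[YH]/\lambda$. By the implicit function theorem, $\lambda$, $V$ and $F$ are smooth in $(t,a)$, and $\partial_a\lambda=\mathbb E_Q[YH]/V$.

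As $\lambda$ maximizes the right side of (2.3),
$$\partial_aF=\mathbb E_QH,\qquad\partial_tF=-\lambda\,\mathbb E_Qs.$$
Using $\partial_a\mathbb E_Qs=-\operatorname{Cov}_Q\big(s,\partial_a(Z_a/\lambda)\big)$, we obtain
$$\partial_a\partial_tF=\operatorname{Cov}_Q(s,H)-\big(\mathbb E_Qs+\mathbb E_Q[sY]\big)\frac{\mathbb E_Q[YH]}V.\tag{2.5}$$

*Step 4: estimates in terms of $V$.* We have $\mathbb E_QY=0$, $\mathbb E_Qe^Y=e^\epsilon$ and $|Y|\le3M/\lambda$. Therefore
$$\epsilon\le\mathbb E_Q[e^Y-1-Y]\le Ve^{3M/\lambda}.\tag{2.6}$$
Also $\mathbb E_Q|Y|=2\mathbb E_QY_+\le2e^\epsilon$ and $\mathbb E_Q|Y|\le\sqrt V$, so
$$\mathbb E_Q|Y|\le C\sqrt{V/(1+V)}.\tag{2.7}$$

For $k=1,2$, the event $\{L\le e^{\varrho/(2K)}\}$ contributes at most $\mathbb E_{P_t}[\varrho^ke^{\varrho/(2K)}]\le C$ to $\mathbb E_Q\varrho^k$. Outside this event, $\varrho\le2K(\epsilon+|Y|)$. Thus $\mathbb E_Q\varrho\le C$ and $\mathbb E_Q\varrho^2\le C(1+V)$, and consequently
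$$\mathbb E_Q|s|\le C\Delta,\qquad\mathbb E_Q|sY|\le C\Delta\sqrt{V(1+V)}.\tag{2.8}$$

Now let $A:=\{L\ge1/2\}=\{Y\le\epsilon+\ln2\}$, which is a sublevel set of $Z_a$. In the identity $\epsilon=\mathbb E_{P_t}[L\ln L-L+1]$, the integrand is nonnegative and exceeds $1/7$ outside $A$. Hence $P_t(A^c)\le7\epsilon$.

Considering $A$ and $A^c$ separately gives $|1-e^Y1_A|\le2e^\epsilon|Y|$. The measure $e^Y1_AQ$ equals $e^\epsilon1_AP_t$. It follows that
$$\|Q-e^\epsilon1_AP_t\|_1\le C\sqrt V.\tag{2.9}$$
In the same way, using $\mathbb E_{P_t}s=0$, (2.4) and (2.8),
$$|\mathbb E_Qs|\le2e^\epsilon\,\mathbb E_Q|sY|+e^\epsilon\big|\mathbb E_{P_t}[s1_{A^c}]\big|\le C\Delta\big(\sqrt{V(1+V)}+\Lambda\big).\tag{2.10}$$
Substituting (2.7), (2.8) and (2.10) into (2.5) yields
$$|\partial_a\partial_tF|\le Cr\Delta\big(1+\Lambda/\sqrt V\big).\tag{2.11}$$

We combine this with an elementary fact. Let $\chi\in C^1[0,1]$ and let $J\subset[0,1]$ be closed. If $|\chi'|\le c_1$ outside $J$ and $\chi$ has oscillation at most $c_2$ on $J$, then
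$$|\chi(1)-\chi(0)|\le c_1+c_2.\tag{2.12}$$
To see this, split $[0,1]$ at the first and last points of $J$.

*Part (i).* Fix $a$. Let $\chi(t):=\partial_aF=\mathbb E_QH$, $w:=\sqrt{\Lambda\Delta}$ and $J:=\{t:V\le w^2\}$. Outside $J$, (2.11) gives $|\chi'|\le Cr(\Delta+w)$.

Take $t,t'\in J$, with worst-case laws $Q,Q'$ and sets $A,A'$. By (2.9) and $\|P_t-P_{t'}\|_1\le C\Delta$, the measures $e^\epsilon1_AP_t$ and $e^\epsilon1_{A'}P_t$ lie within $C(w+\Delta)$ of $Q$ and $Q'$ respectively. In particular, both have total mass within $C(w+\Delta)$ of one.

The sets $A$ and $A'$ are sublevel sets of the same function, so they are nested. The distance between the two measures is therefore the difference of their masses. Thus $\|Q-Q'\|_1\le C(w+\Delta)$, and $\chi$ has oscillation at most $Cr(w+\Delta)$ on $J$. Apply (2.12) and integrate over $a$.

*Part (ii).* Fix $t$. Let $\chi(a):=\partial_tF=-\lambda\mathbb E_Qs$, $w:=\min\{\Lambda,\sqrt\Lambda/T\}$ and $J:=\{a:V\le w^2\}$. Outside $J$, (2.11) gives $|\chi'|\le Cr\Delta(1+T\sqrt\Lambda)$.

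On $J$, (2.10) gives $|\mathbb E_Qs|\le C\Delta\Lambda$, while (2.2) gives
$$V\le\Lambda^{3/2}/T\le C_0\epsilon/T.$$
If $T\ge C_0^2$, then (2.6) implies $e^{3M/\lambda}\ge\sqrt T$, that is, $\lambda\le6M/\ln T$. Hence $|\chi|\le C\Delta\Lambda/\ln T$ on $J$. Apply (2.12) and integrate over $t$. The range $e\le T<C_0^2$ follows from the case $T=C_0^2$ by enlarging $C$.

*Part (iii).* Since $|R|\le2r$, we may assume that $\Delta$ is so small that $\|P_t-P_0\|_1\le\alpha/2$ for all $t\in[0,1]$. Take $\eta\le\alpha/8$. Then every $(P_t,Z_a)$ is $\alpha'$-spread with $\alpha':=\alpha/2$, at some level $m$.

Put $q:=Q(Z_a\le m+\alpha')$. The form of $Q$ gives $1-q\le e^{-\alpha'/\lambda}/\alpha'$. Since $P_t(Z_a\le m+\alpha')\le e^{-\epsilon-\alpha'}$, the data processing inequality gives
$$\epsilon\ge q(\epsilon+\alpha')+q\ln q+(1-q)\ln(1-q).$$
This bounds $q$ away from one, and hence $\lambda$ away from zero, in terms of $\alpha$ and $\bar\epsilon$. By (2.2) and (2.6), $\Lambda^2\le C\epsilon\le C_\alpha V$. It remains to integrate (2.11) over $[0,1]^2$. $\square$

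### 2.3 Quantitative convergence of BDRNE

We return to $\Lambda=\max_j\Lambda_j$ and define, with value zero at $D=0$,
$$\omega_1(D):=D+\sqrt{\Lambda D},\qquad\omega_2(D):=D+\sqrt{\frac{\Lambda D}{\ln(e+1/D)}}.$$

**Theorem 2.3 (Convergence of BDRNE).** *Let Assumption 2.1 hold. Let $\pi$ and $\mu$ be any belief profiles, $D:=D(\pi,\mu)$ and $\hat x\in\mathcal E(\pi)$.*

*(i) Without any growth condition, $\operatorname{sl}_\mu(\hat x)\le C\omega_1(D)$. Under slope growth at $\mu$,*
$$\operatorname{dist}(\hat x,\mathcal E(\mu))\le C\,\omega_1(D).$$

*(ii) Under quadratic growth at $\mu$,*
$$\operatorname{dist}(\hat x,\mathcal E(\mu))\le C\,\omega_2(D).$$

*(iii) Assume slope growth at $\mu$. Suppose that for every $j$ with $\epsilon_j>0$, every $x\in\mathcal E(\mu)$ and every $\theta\in\operatorname{supp}\mu_j$,*
$$Q_\theta\big(u_j(x,\xi)=\operatorname{ess\,inf}u_j(x,\cdot)\big)<e^{-\epsilon_j}.\tag{2.13}$$
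*Then $\operatorname{dist}(\hat x,\mathcal E(\mu))\le C'D$.*

*The constant $C$ depends only on $n,M,\kappa,K,\bar\epsilon$ and, where growth is assumed, $\gamma$. The constant $C'$ may depend on the game and on $\mu$, but not on $\pi$ or $\hat x$.*

The setting of [6] is the case $\pi=\mu^N$. Since the theorem is deterministic, it also applies to dependent data and misspecified families.

Condition (2.13) holds at every radius when the equilibrium payoffs have atomless laws. This is so for the logit profits with an outside option in [6], if $\xi$ has a Lebesgue density and prices exceed costs. Those profits are nonconstant analytic functions of $\xi$.

**Proof.** We may assume $D>0$. Fix $y\in\mathcal X$. Let $R_j(\theta,\theta')$ be the quantity of Proposition 2.2 for $Z=u_j(\hat x,\cdot)$ and $Z'=u_j(y_j,\hat x_{-j},\cdot)$, so that $r\le\kappa\|y-\hat x\|$. Let $\Pi_j$ be an optimal coupling of $\mu_j$ and $\pi_j$. Since $\Gamma_\pi(y,\hat x)\le0$,
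$$\Gamma_\mu(y,\hat x)\le\Gamma_\mu(y,\hat x)-\Gamma_\pi(y,\hat x)\le\sum_{j=1}^n\int|R_j|\,d\Pi_j.\tag{2.14}$$

*Part (i).* By Proposition 2.2 (i) and Jensen's inequality, the right side of (2.14) is at most $C\|y-\hat x\|\,\omega_1(D)$.

*Part (ii).* Let $d:=\operatorname{dist}(\hat x,\mathcal E(\mu))$ and take $y$ from Definition 2.1. By (2.14) and Proposition 2.2 (ii),
$$\gamma d^2\le CD\big(d+dT\sqrt\Lambda+\Lambda/\ln T\big).$$
Therefore
$$d\le C\Big(D+DT\sqrt\Lambda+\sqrt{\Lambda D/\ln T}\Big).$$
Choose $T:=e+D^{-1/4}$, so that $\ln T\ge\frac14\ln(e+1/D)$. The middle term is at most $CD+D^{3/4}\sqrt\Lambda$. This is at most $CD$ if $D\ge1$. If $D<1$, it is at most $C\omega_2(D)$, because $D^{1/2}\ln(e+1/D)$ is bounded.

*Part (iii).* The sets $\mathcal E(\mu)\times\operatorname{supp}\mu_j$ are compact, and being spread is stable under small perturbations. Hence there are $\alpha,\zeta>0$ such that $(Q_\theta,u_j(x,\cdot))$ is $\alpha$-spread whenever $\epsilon_j>0$, $\theta\in\operatorname{supp}\mu_j$ and $\operatorname{dist}(x,\mathcal E(\mu))\le\zeta$.

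Suppose that $\operatorname{dist}(\hat x,\mathcal E(\mu))\le\zeta$. For $\|y-\hat x\|\le\alpha/(8\kappa)$, estimate (2.14) by Proposition 2.2 (iii), or by part (i) of that proposition when $\epsilon_j=0$. This gives $\operatorname{sl}_\mu(\hat x)\le C'D$, and slope growth finishes the argument.

Otherwise, Part (i) bounds $D$ below by a positive constant. The claim then follows because $\mathcal X$ is bounded. $\square$

### 2.4 Finite-sample rates

We next insert the parametric rate of the posterior. That rate is classical, see e.g. [3]. We include a short proof of the uniform version in expectation that we need.

**Corollary 2.4 (Rates in sample size and radius).** *Let Assumption 2.1 hold. Suppose that for each $j$:*

*(a) $\Theta_j$ is convex with nonempty interior, and the prior has a density bounded above and away from zero;*

*(b) $\int\sqrt{f_\theta f_{\theta'}}\le e^{-c\|\theta-\theta'\|^2}$ on $\Theta_j\times\Theta_j$, for some $c>0$;*

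*(c) the player has $N_j\ge N\ge2$ i.i.d. observations from $Q_{\theta_j^*}$, where $\theta_j^*\in\Theta_j$.*

*Let $\mu_j:=\delta_{\theta_j^*}$, and let $e_N$ be the largest distance from a BDRNE to $\mathcal E(\mu)$. Then*
$$\mathbb E\,e_N\le\begin{cases}C\big(N^{-1/2}+\Lambda^{1/2}N^{-1/4}\big)&\text{under slope growth},\\[2pt]C\big(N^{-1/2}+\Lambda^{1/2}N^{-1/4}(\ln N)^{-1/2}\big)&\text{under quadratic growth},\\[2pt]C'N^{-1/2}&\text{under slope growth and (2.13)}.\end{cases}$$
*Here $C$ depends only on $n,M,\kappa,K,\bar\epsilon,\gamma$, the families and the priors. In particular, the radii may vary with $N$ in the first two bounds.*

**Proof.** For $i=1,2$, the function $\omega_i$ is increasing and $\omega_i(D)/D$ is nonincreasing. Hence $\omega_i(D)\le\omega_i(N^{-1/2})(1+\sqrt N D)$. It therefore suffices to show, for one player with $N$ observations, that
$$\mathbb E\int\|\theta-\theta^*\|\,\mu^N(d\theta)\le CN^{-1/2}.\tag{2.15}$$
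We may assume $N\ge16K^2$. If $\|\theta-\theta'\|\le N^{-1/2}$, then
$$\int f_{\theta'}^2/f_\theta\le1+N^{-1}\mathbb E_{Q_\theta}\big[\varrho^2e^{\varrho/(2K)}\big]\le1+C/N.$$

Choose a maximal $N^{-1/2}$-separated set $\{\theta_k\}$ in $\Theta$ with $\theta_0=\theta^*$. The closed balls $B_k\subset\Theta$ with centers $\theta_k$ and radius $N^{-1/2}$ cover $\Theta$, and they have comparable prior masses by (a).

Let $p_k$ be the density of the whole sample under $\theta_k$, and let $m_k$ be the prior average of the sample densities over $B_k$. By the last display and Jensen's inequality, $\int m_k^2/p_k\le C$ and $\int p_0^2/m_0\le C$. Moreover,
$$\mu^N(B_k)\le\min\{1,Cm_k/m_0\}\le C(m_k/m_0)^{1/4}.$$
Hölder's inequality and (b) now give
$$\mathbb E\,\mu^N(B_k)\le C\Big(\int\frac{p_0^2}{m_0}\Big)^{\frac12}\Big(\int\frac{m_k^2}{p_k}\Big)^{\frac18}\Big(\int\frac{m_0^2}{p_0}\Big)^{\frac18}\Big(\int\sqrt{p_kp_0}\Big)^{\frac14}\le Ce^{-cN\|\theta_k-\theta^*\|^2/4}.$$
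Multiply by $\|\theta_k-\theta^*\|+N^{-1/2}$ and sum over $k$. At most $(2i+1)^{\dim\Theta}$ centers lie within $iN^{-1/2}$ of $\theta^*$, so (2.15) follows. $\square$

## 3 Optimality of the rates

### 3.1 A payoff with three scenarios

The slow rates arise when the radius is just large enough to remove a favorable scenario entirely. Given a partition $\Xi=A_+\cup A_-\cup B$, put
$$g:=1_{A_+}-1_{A_-},\qquad\psi_P(\tau):=-W_P(\tau g+1_B).$$
For every $P$, the function $\psi_P$ is convex and $1$-Lipschitz. Let
$$I(\sigma):=\tfrac{1+\sigma}2\ln(1+\sigma)+\tfrac{1-\sigma}2\ln(1-\sigma).$$
Then $I(\sigma)\le\sigma^2$ on $[0,1)$, and $I'(\sigma)=\operatorname{artanh}\sigma\le2\sigma$ on $[0,1/2]$.

**Lemma 3.1.** *Let $0<\epsilon\le1$ and $0<\sigma<1$, and suppose that $P(A_+)=P(A_-)=\frac12e^{I(\sigma)-\epsilon}$. Then $\psi_P$ is even, $\psi_P(0)=0$, and*
$$\sigma\tau\le\psi_P(\tau)\le\sigma\tau+\frac\tau\sigma\,e^{1-\sigma/\tau}\qquad(\tau>0).$$

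**Proof.** Evenness follows from symmetry. Put $p:=e^{I(\sigma)-\epsilon}\ge1/e$. The law with $P$-density $(1-\sigma g)1_{B^c}/p$ has divergence $I(\sigma)-\ln p=\epsilon$ and expected payoff $-\sigma\tau$. This proves the lower bound. Since $1_B\ge0$, it also gives $\psi_P(0)=0$.

For the upper bound, put $b:=\operatorname{artanh}\sigma$, so that $I(\sigma)+\ln\cosh b=\sigma b$. By (2.3) with $\lambda:=\tau/b$,
$$\psi_P(\tau)\le\lambda\epsilon+\lambda\ln\big(p\cosh b+e^{-1/\lambda}\big)\le\sigma\tau+\lambda e^{1-1/\lambda}.$$
Finally, $\lambda\le\tau/\sigma$. $\square$

### 3.2 Lower bounds for all estimators

Consider an exponential family $f_\theta=e^{\theta S-\Phi(\theta)}$ with respect to an atomless $\sigma$-finite measure, where $S$ is not almost everywhere constant. Let $\Theta$ be a nondegenerate compact interval in the interior of the natural parameter space.

Assumption 2.1 (c) holds with $\varrho:=|S|+\max_\Theta|\Phi'|+1$. Condition (b) of Corollary 2.4 holds with $c=\min_\Theta\Phi''/8$. All players use this family and a common radius $\epsilon$. We write $\mathcal E(\theta)$ for the equilibrium set when every belief is $\delta_\theta$.

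**Theorem 3.2 (Minimax optimality).** *There are $c>0$ and $N_0$, depending only on the family, such that the following holds for all $N\ge N_0$, $\epsilon\in[0,1]$ and $i\in\{1,2\}$.*

*There is a game with at most two players that satisfies Assumption 2.1 with $M=8$ and $\kappa=4$. At every $\theta\in\Theta$ it has slope growth if $i=1$ and quadratic growth if $i=2$, with $\gamma=1/8$. In this game, every estimator $\tilde x$ based on $2N$ i.i.d. observations satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\operatorname{dist}(\tilde x,\mathcal E(\theta))\ge c\,\omega_i(N^{-1/2}).$$

Thus the BDRNE is rate optimal over both classes of games, even against procedures that pool the players' data.

**Proof.** Put $\Delta:=N^{-1/2}$. Constants depend only on the family, and $N$ is large. We use Lyapunov's theorem: for atomless probability measures $P,P'$, the set of pairs $(P(E),P'(E))$ is convex.

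*Step 1: reduction to two parameters.* We follow Le Cam's method. If $|\theta-\theta'|=\Delta$, the divergence between the two sample laws is at most $\max_\Theta\Phi''$. Any two densities satisfy $\int\min(p,p')\ge\frac12e^{-d_{KL}}$ [14, Chapter 2]. Hence the sum of the two risks is at least a constant times the distance between the sets $\mathcal E(\theta)$ and $\mathcal E(\theta')$. It suffices to make this distance comparable to the larger term of $\omega_i(\Delta)$.

Let $s_\theta:=S-\Phi'(\theta)$, and note that $\mathbb E_{Q_\theta}|s_\theta|\ge c$ on $\Theta$. For any event $E$, the second derivative of $\theta\mapsto Q_\theta(E)$ is bounded in absolute value by $\max_\Theta\Phi''$. Therefore
$$|Q_{\theta'}(E)-Q_\theta(E)|\ge\Delta\big|\mathbb E_{Q_\theta}[s_\theta1_E]\big|-C\Delta^2.\tag{3.1}$$

*Step 2: the term $\Delta$.* By (3.1), the two probabilities of $\{s_\theta>0\}$ differ by at least $c\Delta$. Apply Lyapunov's theorem with weight $1/8$ on this event, $3/4$ on $\Xi$ and $1/8$ on $\emptyset$. We obtain an event $E$ whose two probabilities lie in $[3/4,7/8]$ and differ by at least $c\Delta/8$.

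Take one player with $\mathcal X=[0,1]$ and $u=x1_E-x^2/2$. Strong concavity gives both growth conditions. If $E$ has probability $p$, the optimal decision is the solution $q\in(0,p]$ of
$$q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=\epsilon.$$
This solution is bounded away from zero, because the left side is at least $\ln4>1$ at $q=0$. If $\epsilon=0$, then $q=p$. Otherwise, implicit differentiation and the mean value theorem give
$$\frac{dq}{dp}=\frac{y(1-y)}{p(1-p)}\ge c\qquad\text{for some }y\in[q,p].$$
The two equilibria are therefore at least $c\Delta$ apart.

This proves the theorem when $\Lambda\le C_1\Delta$, for any fixed $C_1$. From now on let $\Lambda>C_1\Delta$, with $C_1\ge1$ large.

*Step 3: a sensitive event of small probability.* For each $\theta$, choose an event $B_\theta$ of $Q_\theta$-probability $\epsilon$ and a number $b_\theta\ge0$ such that $|s_\theta|\ge b_\theta$ on $B_\theta$ and $|s_\theta|\le b_\theta$ outside it. Then
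$$\Lambda_\theta:=\mathbb E_{Q_\theta}\big[|s_\theta|1_{B_\theta}\big]=\epsilon b_\theta+\mathbb E_{Q_\theta}(|s_\theta|-b_\theta)_+\ge\epsilon\,\mathbb E_{Q_\theta}|s_\theta|\ge c\epsilon.$$
Since $\varrho\le|s_\theta|+C$, the choice $b=\sup_\theta b_\theta+C$ in (2.1) shows that $\Lambda\le C\sup_\theta\Lambda_\theta$.

Pick a nearly maximizing $\theta$ and split $B_\theta$ according to the sign of $s_\theta$. One part, $B_0$, satisfies $|\mathbb E_{Q_\theta}[s_\theta1_{B_0}]|\ge2c_1\Lambda$ for a constant $c_1\in(0,1]$. Take $\theta'\in\Theta$ at distance $\Delta$ from $\theta$. By (3.1), if $C_1$ is large, we can label the two laws $P,P'$ so that
$$P(B_0)\le\epsilon,\qquad P'(B_0)-P(B_0)\ge\ell:=c_1\Lambda\Delta.$$
Here $\ell\to0$ uniformly in $\epsilon$, and $c_1/N\le\ell\le\Lambda^2\le C\epsilon^{4/3}$ by (2.2). Hence, for large $N$,
$$\ell\ln(1/\ell)\le\epsilon,\qquad\ln(1/\ell)\le C\ln N.\tag{3.2}$$

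*Step 4: the partition.* Suppose that $0<\sigma'<\sigma\le1/2$ satisfy
$$I(\sigma)\le\epsilon/2,\qquad I(\sigma)-I(\sigma')\le\ell/4.\tag{3.3}$$
We claim that a single partition meets the hypothesis of Lemma 3.1 for both $(P,\sigma)$ and $(P',\sigma')$.

Put $q:=1-e^{I(\sigma)-\epsilon}$ and $q':=1-e^{I(\sigma')-\epsilon}$. Then $\epsilon/4\le q\le3/4$ and $0\le q'-q\le\ell/4$. Define
$$w_1:=\frac{q'-q}{P'(B_0)-P(B_0)}\in[0,\tfrac14],\qquad w_2:=q-w_1P(B_0)\in[0,\tfrac34].$$
We have $(q,q')=w_1(P(B_0),P'(B_0))+w_2(1,1)$. Lyapunov's theorem thus provides an event $B$ with $P(B)=q$ and $P'(B)=q'$. A second application splits $B^c$ into sets $A_+,A_-$ that have equal mass under each law. This proves the claim.

*Step 5: quadratic growth.* Put
$$\beta:=2\ln(1/\ell),\qquad z:=\tfrac14\sqrt{\ell/\beta},\qquad\sigma':=\beta z,\qquad\sigma:=(\beta+1)z.$$
For large $N$ we have $\sigma\le1/2$. Moreover $I(\sigma)\le\sigma^2\le\ell\beta/4\le\epsilon/2$ by (3.2), and $I(\sigma)-I(\sigma')\le2\sigma z\le4\beta z^2=\ell/4$. So (3.3) holds.

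Take one player with $\mathcal X=[0,1]$ and
$$u(x,\xi):=\sigma x-x^2/2+xg(\xi)+1_B(\xi).$$
The robust payoff $v(x)=\sigma x-x^2/2-\psi(x)$ is $1$-strongly concave for every nominal law, so quadratic growth holds.

Under $P$, Lemma 3.1 gives $v(x)\le-x^2/2$ and $v(0)=0$, so the equilibrium is $0$. Under $P'$, it gives $v(x)\le zx$ and, once $\ell\le1/(64e)$,
$$v(z)\ge z^2/2-e\ell^2/\beta\ge z^2/4.$$
The equilibrium under $P'$ is therefore at least $z/4$. By (3.2), $z/4\ge c\sqrt{\Lambda\Delta/\ln N}$.

*Step 6: slope growth.* Now put $\sigma:=\sqrt\ell/2$ and $\sigma':=\sqrt\ell/4$, which also satisfy (3.3). For $\tau\in(0,1)$, take $\mathcal X_1=[-2,2]$, $\mathcal X_2=[-3,3]$ and
$$u_1:=-x_1^2/2+(x_1-x_2)g(\xi)+1_B(\xi),\qquad u_2:=-|x_1-x_2-\tau|.$$
For any nominal law, the equilibrium set is
$$\mathcal E=\{(x_1,x_1-\tau):\ -x_1\in\partial\psi(\tau)\},\qquad\text{where }\partial\psi(\tau)\subset[-1,1].$$
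If $x_2\ne x_1-\tau$, player 2 has a deviation of slope $1$, while $\operatorname{diam}\mathcal X\le8$. If $x_2=x_1-\tau$, the slope available to player 1 is $\operatorname{dist}(-x_1,\partial\psi(\tau))=\operatorname{dist}(x,\mathcal E)/\sqrt2$. So slope growth holds with $\gamma=1/8$.

By Lemma 3.1, the right derivatives of $\psi_P$ and $\psi_{P'}$ at zero are $\sigma$ and $\sigma'$. By convexity, $\partial\psi_P(\tau)\to\{\sigma\}$ and $\partial\psi_{P'}(\tau)\to\{\sigma'\}$ as $\tau\downarrow0$. For small $\tau$, the two equilibrium sets are thus at distance at least $\sqrt\ell/8\ge c\sqrt{\Lambda\Delta}$. $\square$

By Corollary 2.4 and Theorem 3.2, the rate $N^{-1/2}$ is attainable uniformly over games if and only if the radius $\epsilon_N\le1$ is at most of the following order.

| Family | Order of $\Lambda$ | Slope growth | Quadratic growth |
|---|---|---|---|
| Bounded $S$ | $\epsilon$ | $N^{-1/2}$ | $N^{-1/2}\ln N$ |
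| Normal, unknown mean | $\epsilon\sqrt{\ln(e/\epsilon)}$ | $N^{-1/2}(\ln N)^{-1/2}$ | $N^{-1/2}(\ln N)^{1/2}$ |
| Gamma, unknown rate | $\epsilon\ln(e/\epsilon)$ | $N^{-1/2}(\ln N)^{-1}$ | $N^{-1/2}$ |

### 3.3 A fixed game at the critical radius

As usual in minimax bounds, the games above depend on $N$. The next example exhibits the slow rate in a single game with polynomial payoffs and a constant $\varrho$.

**Example 3.3.** Fix $\epsilon\in(0,1]$. Let $\Xi=\{-1,0,1\}$, $\Theta=[-\epsilon/2,\epsilon/2]$ and $Q_\theta(1)=Q_\theta(-1)=\frac12e^{\theta-\epsilon}$. Two players with radius $\epsilon$ share a uniform prior and $N$ observations from $Q_0$. Let $\mathcal X_1=\mathcal X_2=[-1,1]$ and
$$u_j(x,\xi):=-x_j^2/2+(x_1-x_2)\xi+1-\xi^2.$$
With $A_\pm=\{\pm1\}$ and $B=\{0\}$, we have $v_j(x,\theta)=-x_j^2/2-\psi_{Q_\theta}(x_1-x_2)$.

At $\theta=0$ the worst-case law is always unique. If $x_1\ne x_2$, the lowest payoff has probability $e^{-\epsilon}/2$, and the duality statement after (2.3) applies. If $x_1=x_2$, the only feasible law that avoids $B$ is the uniform law on $\{\pm1\}$.

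By Danskin's theorem, $\psi_{Q_0}$ is differentiable. The limit game has the $1$-strongly concave potential $-\|x\|^2/2-\psi_{Q_0}(x_1-x_2)$. It is therefore strongly monotone, with unique equilibrium $0$. Condition (2.13) fails only in that equality holds.

For $\theta>0$, Lemma 3.1 applies with $I(\sigma)=\theta$, so that $\sigma\ge\sqrt\theta$. For $\theta\le0$, the function $\psi_{Q_\theta}$ is even and convex. In both cases
$$\psi_{Q_\theta}(\tau)-\psi_{Q_\theta}(0)\ge\sqrt{\theta_+}\,|\tau|.$$
Consequently $(t,t)$ is a BDRNE whenever $|t|\le\int\sqrt{\theta_+}\,\mu_1^N(d\theta)$.

By the Bernstein–von Mises theorem, $\mu_1^N(\theta\ge N^{-1/2})$ converges in law to a strictly positive random variable. Hence $\mathbb E\,e_N\ge cN^{-1/4}$ for large $N$, and Corollary 2.4 gives the matching upper bound. Since $\mathbb E\,D(\mu^N,\mu)=O(N^{-1/2})$, the strict inequality in (2.13) cannot be relaxed.

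For this family, Steps 5 and 6 above also apply directly, with $\ell=N^{-1/2}$, $\theta=I(\sigma)$ and $\theta'=I(\sigma')$. At a fixed radius, both lower bounds therefore hold even with payoffs that are polynomial in $\xi$.

## 4 Concluding remarks

We have replaced the rate statement in the convergence theorem of [6] by bounds that are optimal in both the sample size and the radius. KL-robust equilibria can be much harder to estimate than the parameter that determines them. The loss occurs when the worst-case law is close to the nominal law conditioned on an event of probability $e^{-\epsilon}$.

Three questions are not settled here. First, our proofs use bounded payoffs with a Lipschitz modulus independent of $\xi$, and unbounded payoffs may change the rates. Second, we do not know whether a single game with quadratic growth can attain the rate $N^{-1/4}(\ln N)^{-1/2}$ for all $N$. Third, the logarithm comes from the exponential form of the worst-case law, so other divergences may have different optimal rates.
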